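# A Short Convergence Proof for the M-Matrix Structure-Preserving Doubling Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Dong proved that their doubling algorithm for $AX^2+BX+C=0$ converges monotonically and quadratically when $\|B^{-1}A\|+\|B^{-1}C\|<1$ and the coefficients satisfy certain M-matrix and sign conditions. We give a short, self-contained proof of this theorem. It rests on one observation: a sum of three norms, which initially equals $\|B^{-1}A\|+\|B^{-1}C\|$, cannot increase during the iteration. This excludes breakdown and supplies the only bound that convergence requires. The proof needs only nonsingular coefficients and the norm condition, except that monotonicity also uses $B^{-1}A\ge0$ and $B^{-1}C\ge0$.

**Key words.** quadratic matrix equation, minimal solvent, doubling algorithm, cyclic reduction, diagonal dominance

**AMS Subject Classification.** 65F30; 65H10; 15A24

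## 1. Introduction

This note concerns the quadratic matrix equation (QME) and its dual,

$$AX^2+BX+C=0,\qquad CZ^2+BZ+A=0, \tag{1.1}$$

with real $n\times n$ coefficients. Our standing assumption is

$$A,\ B,\ C\ \text{are nonsingular},\qquad q:=\|B^{-1}A\|+\|B^{-1}C\|<1, \tag{1.2}$$

where $\|\cdot\|$ is the spectral norm or any other operator norm. For monotonicity we also assume the entrywise inequalities

$$B^{-1}A\ge0,\qquad B^{-1}C\ge0. \tag{1.3}$$

Motivated by damped mass-spring systems, Yu and Dong [12] take $A\ge0$ nonsingular, $B$ and $C$ nonsingular M-matrices, $B^{-1}C\ge0$ and $q<1$. A nonsingular M-matrix has a nonnegative inverse, so their hypotheses imply (1.2) and (1.3).

Solutions of a QME are called solvents. List the roots of $\det(\lambda^2A+\lambda B+C)$ so that $|\lambda_1|\ge\dots\ge|\lambda_{2n}|$. When $|\lambda_n|>|\lambda_{n+1}|$, a solvent is *dominant* if its eigenvalues are the first $n$ roots, and *minimal* if they are the last $n$ (see [8]).

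The M-matrix structure-preserving doubling (MSD) algorithm of [12] computes these solvents, and its convergence is the main result of that paper [12, Theorem 4.1]. The proof there constructs the solvents with the help of Worpitzky's theorem on continued fractions, controls the iterates by a five-part induction with explicit bounds, and applies the doubling theorem for matrix pencils of Lin and Xu [9]. General frameworks such as [10] construct a doubling step on the assumption that the matrix to be inverted is nonsingular, so this must still be checked for each class of equations.

Two other established methods can be adapted to the problem. The first is the order argument of Guo, Lin and Xu [6], which Chen [3] applies to a related QME and a different doubling iteration. It traps the iterates by means of solvents of known sign and compares M-matrices, so that nonsingularity, signs and error formulas depend on one another. The second uses the link between doubling and cyclic reduction [4] together with Heller's analysis of cyclic reduction under block diagonal dominance [7] (see also [1]). It needs no sign conditions and is the closest to our argument. It divides the off-diagonal blocks by the diagonal block and shows that the sum of their norms is at least squared at each step. A further estimate of the diagonal blocks is then needed to return to the actual iterates.

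In this note we control the iterates by the single inequality $\sigma_{k+1}\le\sigma_k$ of Lemma 3.1. Its proof uses no solvents, signs, normalization or decay estimates. Mere boundedness suffices because the exact error formulas already contain the rate of convergence. The inequality is a form of the classical principle that elimination preserves diagonal dominance [7, 11], and we claim no novelty for that principle. Our contribution is its use in this form to shorten the proof. The error formulas and the sign pattern are those of [12], and we derive them directly by the odd-even elimination of cyclic reduction [2].

We write $\rho(\cdot)$ for the spectral radius and put

$$F=-B^{-1}C,\qquad R=B^{-1}A.$$

Section 2 shows that the extreme solvents exist. Section 3 recalls the algorithm and proves two lemmas about it. Section 4 contains the convergence theorem, and Section 5 concludes.

## 2. Existence of the extreme solvents

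The equations (1.1) can be written as

$$X=F-RX^2,\qquad Z=FZ^2-R. \tag{2.1}$$

Fixed-point arguments for such equations are classical; see Eisenfeld [5].

**Lemma 2.1** *Under (1.2), both equations in (1.1) have minimal solvents. Any such solvents are nonsingular and have spectral radius less than one.*

**Proof.** Both right-hand sides in (2.1) map the closed unit ball of $\mathbb R^{n\times n}$ into the ball of radius $q$. A continuous self-map of a closed ball in finite dimensions has a fixed point (Brouwer), so there are solvents $X,Z$ of norm at most $q<1$. They are nonsingular because $(I+RX)X=F$ and $(FZ-I)Z=R$. Hence $Z^{-1}$ also solves the first equation in (1.1).

Every solvent $Y$ of that equation gives a factorization

$$\lambda^2A+\lambda B+C=(\lambda A+AY+B)(\lambda I-Y).$$

Thus the $n$ eigenvalues of $X$, which lie inside the unit circle, and the $n$ eigenvalues of $Z^{-1}$, which lie outside it, make up all $2n$ roots. So $X$ is minimal and $Z^{-1}$ is dominant. Exchanging $A$ and $C$ shows that $Z$ is minimal for the dual equation. Finally, all minimal solvents of an equation have the same eigenvalues. □

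Under (1.3), Brouwer's theorem can be avoided. Both maps in (2.1) then preserve order on the nonpositive matrices, so their iterates from $0$ decrease, stay in the unit ball, and converge to fixed points.

## 3. The MSD algorithm

**Algorithm 3.1** (Yu and Dong [12]). *Set $E_0=I$, $G_0=I$, $S_0=0$, $T_0=R$. For $k\ge0$, put $K_k=G_k+FS_k$ and compute*

$$
\begin{aligned}
E_{k+1}&=E_kK_k^{-1}FE_k, &\qquad G_{k+1}&=G_k+T_kK_k^{-1}FE_k,\\
T_{k+1}&=-T_kK_k^{-1}T_k, &\qquad S_{k+1}&=S_k+E_kK_k^{-1}T_k.
\end{aligned}
$$

The first lemma says that the norm condition in (1.2) is inherited at every step.

**Lemma 3.1** *Under (1.2), every $K_k$ is nonsingular, and*

$$\sigma_k:=\|I-K_k\|+\|T_k\|+\|FE_k\|\le q\qquad\text{for all }k\ge0.$$

**Proof.** We have $\sigma_0=q$. Suppose that $\sigma_k\le q$, and write $d=\|I-K_k\|$, $t=\|T_k\|$, $c=\|FE_k\|$. Since $d+t+c<1$, the Neumann series shows that $K_k$ is nonsingular and $(t+c)\|K_k^{-1}\|\le(t+c)/(1-d)\le1$. The algorithm gives

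$$K_{k+1}=K_k+T_kK_k^{-1}(FE_k)+(FE_k)K_k^{-1}T_k,\qquad FE_{k+1}=(FE_k)K_k^{-1}(FE_k).$$

Together with $T_{k+1}=-T_kK_k^{-1}T_k$, this yields

$$\sigma_{k+1}\le d+(2tc+t^2+c^2)\|K_k^{-1}\|=d+(t+c)^2\|K_k^{-1}\|\le d+t+c=\sigma_k.\qquad\square$$

The second lemma is the usual doubling identity (compare [9]), written for a recurrence so that it covers both equations in (1.1) at once.

**Lemma 3.2** *Assume (1.2), and let $n\times n$ matrices $x_j$, $j\in\mathbb Z$, satisfy $Fx_{j-1}=x_j+Rx_{j+1}$. Then for all $k\ge0$ and all $j$, with $N=2^k$,*

$$E_kx_j=x_{j+N-1}+S_kx_{j+N}, \tag{3.1}$$

$$Fx_{j-1}=G_kx_j+T_kx_{j+N}. \tag{3.2}$$

**Proof.** For $k=0$, (3.1) is trivial and (3.2) is the recurrence. Assume both for some $k$. Multiply (3.1) by $F$ and use (3.2) at $j+N$ to get $FE_kx_j=K_kx_{j+N}+T_kx_{j+2N}$, that is,

$$x_{j+N}=K_k^{-1}(FE_kx_j-T_kx_{j+2N}).$$

Substituting this into (3.1) at $j+N$ and into (3.2) at $j$ gives

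$$E_{k+1}x_j=x_{j+2N-1}+S_{k+1}x_{j+2N},\qquad Fx_{j-1}=G_{k+1}x_j+T_{k+1}x_{j+2N}.\qquad\square$$

## 4. Convergence of the algorithm

The following theorem contains [12, Theorem 4.1] and the quadratic convergence deduced from it there.

**Theorem 4.1** *Assume (1.2), and let $X$ and $Z$ be minimal solvents of the two equations in (1.1). Then Algorithm 3.1 is well defined, and the following hold, with $N=2^k$.*

*(a) $E_k=(I+S_kX)X^{N-1}$, and $E_k\to0$.*

*(b) $T_k=(FZ-G_k)Z^{N}$, and $T_k\to0$.*

*(c) $S_k+Z=E_kZ^{N}$, and $S_k\to-Z$.*

*(d) $G_k-(I+B^{-1}AX)=-T_kX^{N}$, and $G_k\to I+B^{-1}AX$.*

*The convergence is quadratic: if $\Delta_k$ is the left-hand side in (c) or (d), then*

$$\limsup_{k\to\infty}\|\Delta_k\|^{1/2^k}\le\rho(X)\rho(Z)<1. \tag{4.1}$$

*If (1.3) also holds, then $\{S_k\}$ is monotonically increasing, $\{G_k\}$ is monotonically decreasing, and every $K_k$ is a nonsingular M-matrix.*

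**Proof.** The algorithm is well defined by Lemma 3.1. By (2.1), the sequences $x_j=X^j$ and $x_j=Z^{N-j}$ satisfy the recurrence in Lemma 3.2. Take $j=0$ in (3.1) and (3.2). The first sequence gives the identities in (a) and (d), since $FX^{-1}=I+RX$. The second gives those in (c) and (b).

By Lemma 3.1, $T_k$ and $E_k=F^{-1}(FE_k)$ are bounded. By Lemma 2.1, the powers of $X$ and $Z$ tend to zero. This proves the limits in (c) and (d). In particular $S_k$ and $G_k$ are bounded, which proves the limits in (a) and (b). Inserting (a) into (c) and (b) into (d) shows that the two errors are

$$(I+S_kX)X^{N-1}Z^N\qquad\text{and}\qquad(G_k-FZ)Z^NX^N.$$

Now (4.1) follows from the formula $\rho(Y)=\lim_m\|Y^m\|^{1/m}$.

Finally assume (1.3), so that $F\le0\le R$. Suppose that $K_k\le I$ and that $E_k,T_k$ are both nonnegative or both nonpositive, as is the case for $k=0$. Since $\|I-K_k\|<1$, the matrix $K_k$ is a nonsingular M-matrix with $K_k^{-1}=\sum_{i\ge0}(I-K_k)^i\ge0$. The four updates therefore give

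$$E_{k+1}\le0,\qquad T_{k+1}\le0,\qquad S_{k+1}\ge S_k,\qquad G_{k+1}\le G_k.$$

Hence $K_{k+1}\le K_k\le I$, and the induction continues. □

**Remark 4.1.** Parts (c) and (d) show that the minimal solvents are unique. The minimal solvent of the QME is $\lim A^{-1}B(G_k-I)$, and the dominant solvent is $Z^{-1}=-\lim S_k^{-1}$.

**Remark 4.2.** Yu and Dong prove that the algorithm is well defined under the weaker condition $4\|F\|\|R\|<1$ [12, Theorem 3.2]. For nonsingular coefficients, this case follows by scaling. Put $\gamma=(\|F\|/\|R\|)^{1/2}$. The coefficients $\gamma A,\,B,\,C/\gamma$ satisfy (1.2) with $q=2(\|F\|\|R\|)^{1/2}$. Their minimal solvents are $X/\gamma$ and $\gamma Z$, and by induction their iterates are $\gamma^{1-N}E_k$, $G_k$, $\gamma S_k$ and $\gamma^NT_k$, with $K_k$ unchanged. So Theorem 4.1 remains true under the weaker condition, except possibly for the limits $E_k\to0$ and $T_k\to0$.

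## 5. Concluding remarks

Under (1.2), the convergence of the MSD algorithm follows from one nonincreasing sum of norms and one elimination step. The proof needs no continued fractions, matrix pencils or M-matrix comparison theorems, and the sign conditions (1.3) enter only in its last paragraph.

Yu and Dong observed convergence in experiments where $B^{-1}C\ge0$ fails, and left open whether it could be proved [12, Remark 4.2 and Section 6]. Theorem 4.1 confirms it under (1.2). That conclusion can also be reached through Heller's estimate for cyclic reduction, as described in Section 1.

## References

[1] D.A. Bini and B. Meini, *The cyclic reduction algorithm: from Poisson equation to stochastic processes and beyond*, Numer. Algorithms, 51 (2009), pp. 23-60.

[2] B.L. Buzbee, G.H. Golub and C.W. Nielson, *On direct methods for solving Poisson's equations*, SIAM J. Numer. Anal., 7 (1970), pp. 627-656.

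[3] C. Chen, *A structure-preserving doubling algorithm for solving a class of quadratic matrix equation with M-matrix*, arXiv:2103.07182 (2021).

[4] C.-Y. Chiang, E.K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin and S.-F. Xu, *Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 227-247.

[5] J. Eisenfeld, *Operator equations and nonlinear eigenparameter problems*, J. Funct. Anal., 12 (1973), pp. 475-490.

[6] X.-X. Guo, W.-W. Lin and S.-F. Xu, *A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation*, Numer. Math., 103 (2006), pp. 393-412.

[7] D. Heller, *Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems*, SIAM J. Numer. Anal., 13 (1976), pp. 484-496.

[8] N.J. Higham and H.-M. Kim, *Numerical analysis of a quadratic matrix equation*, IMA J. Numer. Anal., 20 (2000), pp. 499-519.

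[9] W.-W. Lin and S.-F. Xu, *Convergence analysis of structure-preserving doubling algorithms for Riccati-type matrix equations*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 26-39.

[10] C. Liu, T. Li, J. Xue, R.-C. Li and W.-W. Lin, *A unifying framework for doubling algorithms*, arXiv:2602.07250 (2026).

[11] J.M. Varah, *On the solution of block-tridiagonal systems arising from certain finite-difference equations*, Math. Comp., 26 (1972), pp. 859-868.

[12] B. Yu and N. Dong, *A structure-preserving doubling algorithm for quadratic matrix equations arising form damped mass-spring system*, Adv. Model. Optim., 12 (2010), pp. 85-100.
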